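\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert_L}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A Short Proof of the Strong Law with Rates\\ for L-Weakly Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arab and Oliveira proved a Strong Law of Large Numbers with rate $(\log n)^{3/2}n^{-1/2+\delta}$ for stationary L-weakly dependent variables having an exponential moment and geometrically decreasing dependence coefficients. We obtain their theorem by squaring a one step recursion for the maximum of partial sums. With Lipschitz norms taken for the $\ell^1$ distance, as in their computations, the proof needs only centered variables with bounded variances and summable coefficients, and it improves the rate to $n^{-1/2}(\log n)^{1/2}(\log\log n)^{1/2+\varepsilon}$. If the sequence is also strictly stationary, the same recursion leads to the invariance principle. A second argument, equally short, gives the original rate whatever distance is used for the Lipschitz norms.
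\end{abstract}

\section{Introduction}
Convergence rates in the Strong Law of Large Numbers are usually derived from an exponential inequality or from a maximal inequality. For dependent variables, the effort needed to prove either one depends on the transformations whose covariances are under control. These are the monotone functions for positively or negatively associated variables, and the Lipschitz functions for the dependence structures of Doukhan and Louhichi~\cite{DL99} or Bulinski and Suquet~\cite{BS01}. The L-weak dependence of Arab and Oliveira~\cite{AO17} belongs to the second group. Their main result, Theorem~13 in \cite{AO17}, concerns centered stationary sequences with an exponential moment and geometrically decreasing coefficients. It states that the averages converge almost surely with rate $(\log n)^{3/2}n^{-1/2+\delta}$, for arbitrarily small $\delta>0$. The proof truncates the variables, forms alternating blocks, compares Laplace transforms with those of independent blocks, and then balances several auxiliary sequences.

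Other routes to this statement are available. Under the same assumptions, with Lipschitz norms for the $\ell^1$ distance, the strong invariance principle of Bulinski and Shashkin~\cite{BS06} gives even the law of the iterated logarithm, through a much longer proof. The shortest earlier route that we know is the classical one for nearly orthogonal variables (see G\'al and Koksma~\cite{GK50}, Serfling~\cite{Ser70} or M\'oricz~\cite{Mor76}). There, one splits each partial sum along the binary expansion of its index to prove the Rademacher-Menshov inequality, applies it along the powers of 2, and concludes with the Borel-Cantelli lemma. The splitting costs a logarithm, and the resulting rate is $n^{-1/2}(\log n)^{3/2+\varepsilon}$.

In this note we use no truncation, blocks, binary splitting or subsequences. Our starting point is that, for the $\ell^1$ distance, the maximum of the partial sums is itself a Lipschitz function, with a norm that does not grow with the number of terms. Squaring the one step recursion for this maximum produces a single cross term, and the definition of L-weak dependence bounds it directly. A telescoping sum and a summation by parts complete the proof. For centered variables with bounded variances and summable coefficients, this gives the rate $n^{-1/2}(\log n)^{1/2}(\log\log n)^{1/2+\varepsilon}$, without stationarity.

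The recursion is an old tool. It is Lindley's equation from queueing theory, which Kingman~\cite{Kin62} squared to bound waiting times. The closest earlier work consists of the maximal inequalities proved with recursions of this kind by Newman and Wright~\cite{NW81} for associated variables, by Matu\l a~\cite{Mat92} for negatively associated variables, and by Chandra and Ghosal~\cite{CG96} for an asymptotic version of negative association. Those proofs use the monotonicity of the maximum, where we use its Lipschitz norm. Covariances between a variable and a running maximum also appear in the inequalities of Rio~\cite{Rio95} and Dedecker and Rio~\cite{DR00}.

Section~2 fixes the notation and the assumptions, and Section~3 proves the maximal inequality. Section~4 deduces the strong law. As the definition in \cite{AO17} does not name the distance behind the Lipschitz norms, that section also gives a second short proof that is valid for any choice. Section~5, which is not needed for the strong law, applies the recursion to the invariance principle for strictly stationary, square integrable sequences.

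\section{Definitions and assumptions}
Throughout, $X_n$, $n\geq1$, are centered random variables with
$$
\gamma_0=\sup_{n\geq1}\E X_n^2<\infty .
$$
We write $S_0=0$, $S_n=X_1+\cdots+X_n$ and $x^+=\max(x,0)$. For $f:\mathbb{R}^d\longrightarrow\mathbb{R}$, put
\begin{equation}\label{eq:lip}
\norm{f}=\sup_{x\ne y}\frac{\Abs{f(x)-f(y)}}{\Abs{x_1-y_1}+\cdots+\Abs{x_d-y_d}}.
\end{equation}

\begin{definition}[\cite{AO17}]\label{def:weak}
The sequence $X_n$, $n\geq1$, is L-weakly dependent if there is a summable sequence $\gamma_k\geq0$, $k\geq1$, such that
\begin{equation}\label{eq:weak}
\Abs{\Cov\left(f(X_i,i\in I),g(X_j,j\in J)\right)}
\leq\norm{f}\norm{g}\sum_{i\in I}\sum_{j\in J}\gamma_{\Abs{j-i}}
\end{equation}
whenever $I$ and $J$ are disjoint finite sets of indices and $f$ and $g$ are real Lipschitz functions.
\end{definition}

The coefficients will enter our bounds through
$$
v(m)=\sum_{k=m}^\infty\gamma_k\qquad\mbox{and}\qquad K=\gamma_0+2v(1)<\infty.
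$$

\begin{remark}\label{rem:norm}
In \cite{AO17} the denominator of (\ref{eq:lip}) is written $\Abs{x-y}$. The computations there use the $\ell^1$ distance: for instance, the function $\cos(\sum_jt_jx_j)$ is given the norm $\max_j\Abs{t_j}$. This is also the convention in \cite{BS06,DW07}. Reading $\Abs{x-y}$ as the Euclidean distance would make (\ref{eq:weak}) a weaker assumption. Subsection~\ref{sub:other} covers that reading. Everywhere else we use (\ref{eq:lip}).
\end{remark}

\section{An inequality for square integrable variables}
The next lemma is the only step in the proof of the strong law where the dependence plays a role.

\begin{lemma}\label{lem:max}
Assume that $X_n$, $n\geq1$, is L-weakly dependent. Let $a_1\geq\cdots\geq a_n>0$, and put $T_0=0$ and $T_j=a_1X_1+\cdots+a_jX_j$. Then
$$
\E\max_{j\leq n}T_j^2\leq 2K\sum_{k=1}^na_k^2 .
$$
\end{lemma}
\begin{proof}
For $k=1,\ldots,n+1$, let $M_k=\max_{k-1\leq j\leq n}(T_j-T_{k-1})$. Then $M_{n+1}=0$ and, for $k\leq n$,
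\begin{equation}\label{eq:rec}
M_k=(a_kX_k+M_{k+1})^+ .
\end{equation}
The variable $M_{k+1}$ is a maximum of linear forms in $X_{k+1},\ldots,X_n$ with coefficients in $[0,a_k]$, so its Lipschitz norm is at most $a_k$. As $X_k$ is centered, (\ref{eq:weak}) gives $\E(X_kM_{k+1})\leq a_kv(1)$. Squaring (\ref{eq:rec}), we get
$$
\E M_k^2-\E M_{k+1}^2\leq a_k^2\,\E X_k^2+2a_k\E(X_kM_{k+1})\leq Ka_k^2 .
$$
Summing over $k$ bounds the second moment of $M_1=\max_{j\leq n}T_j^+$ by $K\sum_{k=1}^na_k^2$. Add to this the same bound for the variables $-X_k$.
\end{proof}

\section{Strong laws and their rates}
The result to be proved is the following.

\begin{theorem}[Arab and Oliveira, Theorem~13 in \cite{AO17}]\label{teo:AO}
Let $X_n$, $n\geq1$, be centered, stationary and L-weakly dependent. Suppose that $\frac1n\E S_n^2\longrightarrow\sigma^2\in(0,\infty)$, that $v(n)=O(\rho^n)$ for some $\rho\in(0,1)$, and that $\E e^{\tau\Abs{X_1}}<\infty$ for some $\tau>3$. Then, for every $\delta>0$,
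$$
\frac{S_n}{n}=O\left(\frac{(\log n)^{3/2}}{n^{1/2-\delta}}\right)\quad\mbox{almost surely.}
$$
\end{theorem}

These assumptions imply $\gamma_0=\E X_1^2<\infty$, so we are in the framework of Section~2. We will make no other use of the stationarity or of the conditions involving $\sigma^2$, $\rho$ and $\tau$.

\subsection{The case of the $\ell^1$ distance}
We remove the weights in Lemma~\ref{lem:max} by summing by parts, as in Kronecker's lemma. The outcome is an inequality of H\'ajek-R\'enyi type.

\begin{theorem}\label{teo:main}
Assume that $X_n$, $n\geq1$, is centered and L-weakly dependent, with bounded variances. Let $b_n>0$ be nondecreasing, with $\sum_nb_n^{-2}<\infty$. Then
\begin{equation}\label{eq:HR}
\E\sup_{n\geq1}\frac{S_n^2}{b_n^2}\leq8K\sum_{n=1}^\infty\frac1{b_n^2},
\end{equation}
and $S_n/b_n\longrightarrow0$ almost surely.
\end{theorem}
\begin{proof}
Take $a_k=1/b_k$ and $T^*=\sup_n\Abs{T_n}$. By Lemma~\ref{lem:max} and monotone convergence, $\E(T^*)^2\leq2K\sum_nb_n^{-2}$. Now (\ref{eq:HR}) follows from
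$$
\Abs{S_n}=\Abs{b_nT_n-\sum_{k=1}^{n-1}(b_{k+1}-b_k)T_k}\leq2b_nT^* .
$$
As $b_n\longrightarrow\infty$, the variable $L=\limsup_nS_n^2/b_n^2$ does not change if $S_n$ is replaced by $S_n-S_m$, with $m$ fixed. So (\ref{eq:HR}), applied to the sequences starting at index $m+1$, gives $\E L\leq8K\sum_{n>m}b_n^{-2}$ for every $m$. Hence $L=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:AO}]
Choose $b_n=n^{1/2+\delta}$ in Theorem~\ref{teo:main}.
\end{proof}

This choice gives $S_n/n=o(n^{-1/2+\delta})$, so it also proves the rate $(\log n)n^{-1/2+\delta}$ stated for bounded variables in Theorem~12 of \cite{AO17}. We may equally choose $b_n^2=n\log n\,(\log\log n)^{1+2\varepsilon}$ for $n\geq3$, with $b_1=b_2=b_3$. Thus, under the assumptions of Theorem~\ref{teo:main}, for every $\varepsilon>0$,
$$
\frac{S_n}{n}=o\left(\frac{(\log n)^{1/2}(\log\log n)^{1/2+\varepsilon}}{n^{1/2}}\right)\quad\mbox{almost surely.}
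$$
The powers of $n$ and $\log n$ are those obtained for associated variables by Yang, Su and Yu~\cite{YSY08}, whose rate is the benchmark in \cite{AO17}.

\begin{remark}
In the absence of stationarity, the condition on $b_n$ cannot be relaxed. Let $b_n\geq1$ be nondecreasing with $\sum_nb_n^{-2}=\infty$. Take independent $X_n$, equal to each of $\pm b_n$ with probability $1/(2b_n^2)$ and to 0 otherwise. They are centered with variance 1. Almost surely $\Abs{X_n}=b_n$ infinitely often, so $S_n/b_n$ does not converge to 0.
\end{remark}

\subsection{General distances}\label{sub:other}
Whatever distance is chosen on $\mathbb{R}^d$ for $d\geq2$, applying (\ref{eq:weak}) to two single variables gives
\begin{equation}\label{eq:cov}
\Abs{\E(X_iX_j)}\leq\gamma_{\Abs{j-i}},\qquad i,j\geq1,
\end{equation}
where the case $i=j$ holds by the definition of $\gamma_0$. We now prove Theorem~\ref{teo:AO} from (\ref{eq:cov}) alone, independently of Lemma~\ref{lem:max}. The statement below is a known consequence of the Rademacher-Menshov inequality. Our proof avoids that inequality by performing the summation as two summations of order $\frac12$. This device is classical in Ces\`aro summability, and is also used in the private computation of partial sums (see Fichtenberger, Henzinger and Upadhyay~\cite{FHU23}).

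\begin{theorem}\label{teo:cov}
Assume that (\ref{eq:cov}) holds with $\sum_{k\geq0}\gamma_k<\infty$. Then, for every $\delta>0$, $S_n/n=O\left((\log n)^{1/2}n^{-1/2+\delta}\right)$ almost surely.
\end{theorem}
\begin{proof}
Write $(1-z)^{-1/2}=\sum_{k\geq0}c_kz^k$. Squaring the series shows that $\sum_{k=0}^mc_kc_{m-k}=1$ for every $m\geq0$. Therefore
$$
S_n=\sum_{k=1}^nc_{n-k}Y_k,\qquad\mbox{where}\quad Y_k=\sum_{j=1}^kc_{k-j}X_j .
$$
We have $c_k^2=\prod_{i=1}^k\left(\frac{2i-1}{2i}\right)^2\leq\prod_{i=1}^k\frac{2i-1}{2i+1}=\frac1{2k+1}$, so $\sum_{k<n}c_k^2\leq1+\log n$. From (\ref{eq:cov}) and $2c_ic_j\leq c_i^2+c_j^2$, it follows that $\E Y_k^2\leq K(1+\log k)$. Hence $Z=\sum_{k\geq1}k^{-1-2\delta}Y_k^2$ has finite expectation, and is almost surely finite. By the Cauchy-Schwarz inequality, for every $n$,
$$
S_n^2\leq(1+\log n)\sum_{k=1}^nY_k^2\leq(1+\log n)\,n^{1+2\delta}Z,
$$
which is the claim.
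\end{proof}

So Theorem~\ref{teo:AO}, and its version for bounded variables, hold under both readings in Remark~\ref{rem:norm}. The exponential tail bounds that serve as intermediate steps in \cite{AO17} are neither used nor recovered by our two proofs.

\section{A functional Central Limit Theorem}
We return to the norm (\ref{eq:lip}) and show that the recursion (\ref{eq:rec}) also gives the tightness of the partial sums process. It suffices to repeat the proof of Lemma~\ref{lem:max} above a high level. Put $S_n^*=\max_{j\leq n}\Abs{S_j}$.

\begin{lemma}\label{lem:tight}
Assume that $X_n$, $n\geq1$, is centered and L-weakly dependent, and that the $X_n^2$ are uniformly integrable. Then
\begin{equation}\label{eq:tight}
\lim_{\lambda\rightarrow\infty}\ \sup_{n\geq1}\ \lambda^2\,\prob{S_n^*\geq\lambda\sqrt n}=0 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $n$ and $\lambda>0$. Define $M_k$ as in Lemma~\ref{lem:max}, with all the weights equal to 1, and set $M_k=0$ for $k>n$. Put $N_k=(M_k-\lambda\sqrt n)^+$. Since $M_k\leq2S_n^*$, every $N_k$ vanishes outside $B=\{2S_n^*>\lambda\sqrt n\}$. By Lemma~\ref{lem:max}, $\prob{B}\leq8K/\lambda^2$, so $\E(X_j^2\I_B)\leq\eta(\lambda)$ for every $j$, where
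$$
\eta(\lambda)=\sup\left\{\E(X_j^2\I_A):\ j\geq1,\ \prob{A}\leq8K/\lambda^2\right\}.
$$
The uniform integrability gives $\eta(\lambda)\longrightarrow0$ as $\lambda\longrightarrow\infty$.

From (\ref{eq:rec}) we have $N_k\leq(X_k+N_{k+1})^+$ and $\Abs{M_k-M_{k+1}}\leq\Abs{X_k}$. Arguing separately on $B$ and on its complement, we obtain
$$
N_k^2-N_{k+1}^2\leq X_k^2\I_B+2X_kN_{k+1}
\qquad\mbox{and}\qquad
\Abs{N_k-N_{k+1}}\leq\Abs{X_k}\I_B .
$$
Let $m\geq1$. The variable $N_{k+m}$ is either zero or a function of $X_{k+m},\ldots,X_n$ with Lipschitz norm at most 1. Thus, by (\ref{eq:weak}) and the Cauchy-Schwarz inequality,
$$
\E(X_kN_{k+1})\leq\E(X_kN_{k+m})+\sum_{j=k+1}^{k+m-1}\E\left(\Abs{X_kX_j}\I_B\right)\leq v(m)+(m-1)\eta(\lambda).
$$
Summing over $k\leq n$ gives $\E N_1^2\leq2n\left(v(m)+m\eta(\lambda)\right)$. Now $M_1\geq2\lambda\sqrt n$ implies $N_1\geq\lambda\sqrt n$. Using Markov's inequality, and the same bound for the variables $-X_k$, we find
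$$
\lambda^2\,\prob{S_n^*\geq2\lambda\sqrt n}\leq4v(m)+4m\eta(\lambda).
$$
The right side does not depend on $n$. Let $\lambda\longrightarrow\infty$ and then $m\longrightarrow\infty$.
\end{proof}

For a stationary sequence, the covariances are summable by (\ref{eq:cov}), so $\sigma_p^2=\frac1p\E S_p^2$ converges to some $\sigma^2\in[0,\infty)$. In the next proof, the finite dimensional distributions are treated by the block argument of Newman~\cite{New80}, as they are in \cite{AO17}. What changes is the proof of tightness.

\begin{theorem}\label{teo:ip}
Assume that $X_n$, $n\geq1$, is centered, strictly stationary, square integrable and L-weakly dependent. Then $\xi_n(u)=S_{\lfloor nu\rfloor}/\sqrt n$, $u\in[0,1]$, converges in distribution in the Skorohod space $\mathbb{D}[0,1]$ to $\sigma W$, where $W$ is a standard Brownian motion.
\end{theorem}
\begin{proof}
Fix $0=u_0<u_1<\cdots<u_q=1$ and $t_1,\ldots,t_q\in\mathbb{R}$. Put $t=\max_s\Abs{t_s}$ and
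$$
V_n=\sum_{s=1}^qt_s\left(\xi_n(u_s)-\xi_n(u_{s-1})\right),\qquad Q=\sum_{s=1}^qt_s^2(u_s-u_{s-1}).
$$
Given $p\geq1$, cut each range of indices $(\lfloor nu_{s-1}\rfloor,\lfloor nu_s\rfloor]$ into consecutive blocks of length $p$, leaving out fewer than $p$ indices. The terms left out of $V_n$ have total $L^1$ norm at most $qpt\sqrt{\gamma_0/n}$, which converges to 0. Let $U_1,\ldots,U_r$, with $r\leq n/p$, be the successive contributions of the blocks to $V_n$. Applying (\ref{eq:weak}) to the four pairs of sines and cosines gives
$$
\Abs{\E e^{i(U_1+\cdots+U_\ell)}-\E e^{i(U_1+\cdots+U_{\ell-1})}\,\E e^{iU_\ell}}\leq\frac{4t^2}{n}\sum_{j=1}^pv(j),
$$
and therefore
$$
\Abs{\E e^{i(U_1+\cdots+U_r)}-\prod_{\ell=1}^r\E e^{iU_\ell}}\leq\frac{4t^2}{p}\sum_{j=1}^pv(j).
$$
As $n\longrightarrow\infty$, the product converges to $e^{-\sigma_p^2Q/2}$, by the Central Limit Theorem for independent copies of $S_p$. As $p\longrightarrow\infty$, the upper bound converges to 0 and $\sigma_p^2\longrightarrow\sigma^2$. Hence $\E e^{iV_n}\longrightarrow e^{-\sigma^2Q/2}$, so the finite dimensional distributions converge to those of $\sigma W$.

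We now use the standard tightness criterion (Billingsley~\cite{Bil99}, Section~8): for a strictly stationary sequence satisfying (\ref{eq:tight}), the polygonal lines through the points $(j/n,S_j/\sqrt n)$ are tight in $C[0,1]$. Lemma~\ref{lem:tight} gives (\ref{eq:tight}), as the $X_n^2$ are integrable and identically distributed. Finally, the uniform distance between the polygonal line and $\xi_n$ is at most $\max_{j\leq n}\Abs{X_j}/\sqrt n$. This converges to 0 in probability, because $n\prob{X_1^2>\varepsilon n}\longrightarrow0$ for every $\varepsilon>0$.
\end{proof}

Theorem~\ref{teo:ip} contains Theorems~15 and~16 of \cite{AO17}. The latter assumes, in addition, $\E\Abs{X_1}^{4+\delta}<\infty$ and decreasing coefficients with $\gamma_k=O(k^{-2-8/\delta})$. For broader notions of Lipschitz dependence, invariance principles are known under polynomial decay of the coefficients: see Doukhan and Wintenberger~\cite{DW07} for moments of order larger than 2, and Remark~1 in \cite{BS06} for an account of the square integrable case. The conditions used here, second moments and summable coefficients, match those of Newman and Wright~\cite{NW81} for associated variables.

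\begin{thebibliography}{99}

\bibitem{AO17} I. Arab and P.E. Oliveira, Asymptotic results for certain weak dependent variables, arXiv:1702.01092, 2017.

\bibitem{Bil99} P. Billingsley, Convergence of Probability Measures, 2nd ed., Wiley, New York, 1999.

\bibitem{BS06} A. Bulinski and A. Shashkin, Strong invariance principle for dependent random fields, IMS Lecture Notes Monogr. Ser. 48 (2006), pp. 128--143.

\bibitem{BS01} A. Bulinski and C. Suquet, Normal approximation for quasi-associated random fields, Statist. Probab. Lett. 54 (2001), pp. 215--226.

\bibitem{CG96} T.K. Chandra and S. Ghosal, Extensions of the strong law of large numbers of Marcinkiewicz and Zygmund for dependent variables, Acta Math. Hungar. 71 (1996), pp. 327--336.

\bibitem{DR00} J. Dedecker and E. Rio, On the functional central limit theorem for stationary processes, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), pp. 1--34.

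\bibitem{DL99} P. Doukhan and S. Louhichi, A new weak dependence condition and applications to moment inequalities, Stoch. Proc. Appl. 84 (1999), pp. 313--342.

\bibitem{DW07} P. Doukhan and O. Wintenberger, An invariance principle for weakly dependent stationary general models, Probab. Math. Statist. 27 (2007), arXiv:math/0603221.

\bibitem{FHU23} H. Fichtenberger, M. Henzinger and J. Upadhyay, Constant matters: fine-grained error bound on differentially private continual observation, Proceedings of the 40th International Conference on Machine Learning, 2023.

\bibitem{GK50} I.S. G\'al and J.F. Koksma, Sur l'ordre de grandeur des fonctions sommables, Indag. Math. 12 (1950), pp. 192--207.

\bibitem{Kin62} J.F.C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962), pp. 315--324.

\bibitem{Mat92} P. Matu\l a, A note on the almost sure convergence of sums of negatively dependent random variables, Statist. Probab. Lett. 15 (1992), pp. 209--213.

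\bibitem{Mor76} F. M\'oricz, Moment inequalities and the strong laws of large numbers, Z. Wahrsch. Verw. Gebiete 35 (1976), pp. 299--314.

\bibitem{New80} C.M. Newman, Normal fluctuations and the FKG inequalities, Comm. Math. Phys. 74 (1980), pp. 119--128.

\bibitem{NW81} C.M. Newman and A.L. Wright, An invariance principle for certain dependent sequences, Ann. Probab. 9 (1981), pp. 671--675.

\bibitem{Rio95} E. Rio, A maximal inequality and dependent Marcinkiewicz-Zygmund strong laws, Ann. Probab. 23 (1995), pp. 918--937.

\bibitem{Ser70} R.J. Serfling, Moment inequalities for the maximum cumulative sum, Ann. Math. Statist. 41 (1970), pp. 1227--1234.

\bibitem{YSY08} S. Yang, C. Su and K. Yu, A general method to the strong law of large numbers and its applications, Statist. Probab. Lett. 78 (2008), pp. 794--803.

\end{thebibliography}
\end{document}
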